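\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{parskip}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumerate}
\usepackage[round,authoryear]{natbib}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\indep}{\perp \!\!\! \perp}
\newcommand{\E}{\mathbb{E}}

\title{Reconstructing the Blinded Trial\\ When Unblinding Is Unmeasured}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Unblinding has been proposed as an explanation for the conflict between the Meis and PROLONG trials, but neither trial measured it. The quantity needed to settle the question is the treatment effect with the blind intact, and the proximal mediation model does not identify it. We show that it can be recovered from recorded side effects and care decisions. We assume that the first event able to break the blind is recorded with an unknown probability depending on arm, visit and clinical history, and that care before this event does not depend on the arm given that history. Beliefs, care, outcomes and later reporting are otherwise unrestricted. Under a rank condition on the observed distribution, the entire joint law of the hidden event time and the data is identified, with no completeness or cross-world assumption. We characterize the sharp identified set when the condition fails, and show that the condition is necessary at interior laws when care has at most three categories. We give a root-$n$ estimator that accommodates machine learning. Finally, for constant recording probabilities we determine the minimax risk. If at least half of first events are recorded, the risk is of order $n^{-1/2}$ however long the trial lasts. If fewer are recorded, the worst-case sample size grows exponentially with the number of visits.
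\end{abstract}

\section{Introduction}

Two placebo-controlled trials of 17-alpha-hydroxyprogesterone caproate reached different conclusions about recurrent preterm birth. \citet{meis} found a risk difference of $-18.6\%$, and the confirmatory PROLONG trial found $1.2\%$ \citep{blackwell}. \citet{xu} asked whether unplanned unblinding could account for the gap. Neither trial recorded who had been unblinded. They therefore treated unblinding as a hidden mediator, took injection site reactions and prescriptions as its proxies, and estimated natural direct and indirect effects by the method of \citet{ghassami}.

A natural direct effect does not say what a properly blinded trial would have found, because it retains whatever unblinding occurs under placebo. The estimand that does is the controlled direct effect with unblinding eliminated, which we call the \emph{blinded effect}. \citet{xu} name it as the controlled effect they would prefer, and show by example that their assumptions do not identify it. They estimate instead the effect of eliminating recorded reactions. Reading this as the blinded effect requires that nobody be unblinded without a recorded reaction. That is a strong requirement when, under the same regimen, injection site pain was recorded for $34.1\%$ of participants in Meis and $4.2\%$ in PROLONG. They also point to two threats to their exclusion restrictions: the drug may affect prescriptions through clinical complications, and reactions may affect the outcome through discontinuation.

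Other approaches need information that such trials lack. \citet{stensrud} identify effects under broken blinding when beliefs about assignment are measured, and \citet{axelrod} give bounds that allow those beliefs to be confounded. The law of a hidden variable can be recovered from three conditionally independent measurements \citep{hu,deaner,zhou,guo}. A care decision that affects the outcome and responds to the revealed arm does not supply such a measurement. Methods for misclassified or underreported exposures rely on instruments, repeated reports or parametric models \citep{lewbel,adams}. Longitudinal proximal methods address hidden confounding under completeness conditions \citep{ying}.

Our starting point is a feature particular to unblinding. A blinded care team must treat the two arms alike, whereas an unblinded team need not: learning that a patient is on placebo may prompt rescue therapy, while learning that she is on the drug may prompt safety monitoring. Within an arm, the care distributions of participants with and without a recorded reaction lie on a line through the blinded care distribution. If the lines of the two arms point in different directions, they cross exactly at that distribution. The crossing point then reveals how many reactions went unrecorded.

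In this paper, we develop this observation for a trial with any number of visits and arbitrary feedback between care and clinical course. Our main result, Theorem \ref{thm:id}, identifies the joint law of the data and the hidden time at which the blind is first put at risk. To our knowledge, it is the first nonparametric identification of the blinded effect that requires neither measured beliefs, complete recording of the events that break the blind, nor three independent measurements. Theorem \ref{thm:sharp} gives a converse and the sharp identified set, and Theorem \ref{thm:est} gives an estimator and its limiting distribution. Theorem \ref{thm:minimax} determines the minimax risk and exhibits a threshold at a recording probability of one half.

Several ingredients have precedents. At a single visit, our recording assumption and its signed weight are those of learning from positive and unlabeled data \citep{elkan,duplessis}. The use of a shared unknown component to fix two mixing proportions appears in the contamination model of \citet{milhaud}. Alternating weights, and their stability when at least half of the events are seen, go back to \citet{good} and underlie population recovery \citep{psw}, where the sampling probability is known. Here the probabilities are unknown and vary with history, and recording after the first event is unrestricted.

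\section{Methods}

\subsection{Data Structure and Estimand}

We consider one trial. Let $X$ denote baseline covariates. Let $A\in\{0,1\}$ denote assignment, independent of $X$, with known probabilities $p_a=\Pr(A=a)>0$. At visits $t=1,\dots,T$ we observe an indicator $Z_t\in\{0,1\}$ of a recorded reaction, a care decision $W_t\in\{1,\dots,d\}$ with $d\ge2$, and further clinical information $L_t$. The variables $X$ and $L_t$ may be continuous or multivariate. We call
\[
H_t=(X,W_1,L_1,\dots,W_t,L_t),\qquad H_0=X,
\]
the \emph{chart}. The outcome $Y\in[0,1]$ is a function of $H_T$. The observed data are $O=(A,H_T,Z_1,\dots,Z_T)$, and we write $Z_{>t}=(Z_{t+1},\dots,Z_T)$.

A \emph{breach} is an event, such as an injection site reaction, from which the participant or the care team might learn something about $A$ beyond what is in the chart. It need not lead to a correct guess, or to any guess. Let $\tau\in\{1,\dots,T,\infty\}$ be the visit of the first breach, which precedes that visit's care decision. The time $\tau$ is not observed.

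Let $H_t^a$ and $Y^a$ be the chart and outcome under assignment $a$ with all breaches prevented. The blinded effect is
\[
\theta=\E(Y^1)-\E(Y^0).
\]
If reactions matter only through what they reveal, this is the controlled direct effect with unblinding eliminated. If they also act in other ways, $\theta$ removes those pathways too.

\subsection{Statistical Analysis}

We make three assumptions, each for all $t\le T$ and $a\in\{0,1\}$.

\begin{assumption}[Recording]\label{a:rec}\leavevmode
\begin{enumerate}[(i)]
\item A recorded reaction counts as a breach: $Z_t=0$ whenever $t<\tau$.
\item The first breach is recorded at random: for an unknown function $\pi_t$ bounded away from zero,
\[
\Pr(Z_t=1\mid\tau=t,A,H_T,Z_{>t})=\pi_t(A,H_{t-1}).
\]
\end{enumerate}
\end{assumption}

\begin{assumption}[Blinded care]\label{a:care}\leavevmode
\begin{enumerate}[(i)]
\item Equal care before a breach: $W_t\indep A\mid H_{t-1},\tau>t$.
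\item Positivity: $\Pr(A=a,\tau>t\mid H_{t-1})$ is bounded away from zero.
\end{enumerate}
\end{assumption}

\begin{assumption}[Causal interpretation]\label{a:causal}
Let $\lambda_t(A,H_{t-1})=\Pr(\tau=t\mid\tau\ge t,A,H_{t-1})$.
\begin{enumerate}[(i)]
\item Consistency: $H_t=H_t^a$ if $A=a$ and $\tau>t$.
\item Exchangeability: $A\indep H_T^a$, and $\Pr(\tau=t\mid\tau\ge t,A=a,H_T^a)=\lambda_t(a,H^a_{t-1})$.
\end{enumerate}
\end{assumption}

Assumption \ref{a:rec}(ii) says that recorded and unrecorded first breaches have the same consequences, given arm and chart. It does not restrict those consequences. Beliefs may be graded or wrong, adherence may change, and a suspicious participant may report more reactions afterwards. Assumption \ref{a:care}(i) expresses what blinding means, provided that the chart contains the clinical information on which care is based. It allows the drug to affect care through recorded complications. Assumption \ref{a:causal} is the usual condition for the g-formula \citep{robins}. It would be needed even if $\tau$ were observed, and it plays no part in identifying the law of $\tau$.

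Define the signed weights
\begin{equation}\label{eq:omega}
\omega_0=1,\qquad \omega_t=\prod_{j=1}^t\left\{1-\frac{Z_j}{\pi_j(A,H_{j-1})}\right\}.
\end{equation}
Lemma \ref{lem:weights} shows that $\omega_t$ can replace the unobserved indicator $I(\tau>t)$ in expectations. To find the $\pi_t$, let $e(w)$ be the $w$th standard basis vector of $\mathbb R^d$ and put
\begin{equation}\label{eq:uv}
\begin{aligned}
u_a&=\E\{I(A=a)\,\omega_{t-1}\,e(W_t)\mid H_{t-1}\},\\
v_a&=\E\{I(A=a)\,\omega_{t-1}Z_t\,e(W_t)\mid H_{t-1}\},
\end{aligned}
\qquad G_t=(u_0,v_0,u_1,v_1).
\end{equation}
The $d\times4$ matrix $G_t$ involves only observed variables and the recording probabilities of earlier visits. Our rank condition is
\begin{equation}\label{eq:R}
\operatorname{rank}G_t=1+\#\{a:v_a\ne0\}\quad\text{almost surely, for every }t. \tag{R}
\end{equation}
Where breaches occur in both arms, \eqref{eq:R} says that $G_t$ has rank three. Its null space is then spanned by one vector $(k_1,k_2,k_3,k_4)$, and
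\begin{equation}\label{eq:pi}
\pi_t(0,H_{t-1})=-k_1/k_2,\qquad \pi_t(1,H_{t-1})=-k_3/k_4.
\end{equation}
We apply Equations \eqref{eq:omega}--\eqref{eq:pi} forward from the first visit. With $\sigma=(2A-1)/p_A$, the blinded effect is then
\begin{equation}\label{eq:theta}
\theta=\E\Bigl(\sigma Y\prod_{t=1}^Tq_t\Bigr),\qquad
q_t=\frac{1-Z_t/\pi_t}{1-\lambda_t},\qquad
1-\lambda_t=\frac{\E(\omega_t\mid A,H_{t-1})}{\E(\omega_{t-1}\mid A,H_{t-1})}.
\end{equation}

\section{Results}

Under Assumptions \ref{a:rec} and \ref{a:care} and Condition \eqref{eq:R}, the law of $O$ determines the law of $(O,\tau)$. Under Assumption \ref{a:causal} as well, Equation \eqref{eq:theta} identifies the blinded effect (Theorem \ref{thm:id}). Whether \eqref{eq:R} holds is itself determined by the law of $O$. The assumptions also force $\operatorname{rank}G_t\le3$, which is a testable restriction when $d\ge4$.

As a hypothetical example, take one visit and no covariates. Suppose that $60\%$ of each arm have a breach and that half of these breaches are recorded. Let the risk of preterm birth be $45\%$ without a breach in either arm, $60\%$ after a breach on placebo, and $30\%$ after a breach on the drug. The trial reports risks of $54\%$ and $36\%$, although $\theta=0$. Restriction to participants with no recorded reaction still gives a risk difference of $-12.9\%$. If \eqref{eq:R} holds, the care data reveal that $\pi_1=1/2$ in both arms. The weights are then $\omega_1=\pm1$, and Equation \eqref{eq:theta} returns zero.

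Condition \eqref{eq:R} has a simple meaning. Suppose that a breach leads to a guess of ``drug'', a guess of ``placebo'', or no opinion, and that these produce linearly independent care distributions. Then \eqref{eq:R} holds exactly when the direction of the guess is associated with the true arm (Appendix \ref{app:guess}). The binary hidden mediator model depicted by \citet{xu}, with a binary reaction proxy, is also a special case of our model, including its direct arrow from treatment to unblinding (Proposition \ref{prop:embed}). Their requirement that care be independent of arm even among the unblinded makes the two lines coincide, so that \eqref{eq:R} fails.

When \eqref{eq:R} fails, Theorem \ref{thm:sharp} describes every law of $(O,\tau)$ compatible with the data. At a single visit the sharp bounds on $\theta$ solve a linear program in two variables. For finite charts with $d\le3$, Condition \eqref{eq:R} is necessary as well as sufficient for identifying an interior law. If recording probabilities are constant within each arm, less is needed. Assumption \ref{a:care}(i) is then used only at the first visit, and variation across baseline covariates can give identification with a binary care variable (Proposition \ref{prop:const}).

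Identification takes place within each trial, so two trials may differ arbitrarily in ascertainment and prescribing practice. Reconciliation can be assessed by comparing their values of $\theta$. Any other functional that would be identified with $\tau$ observed is identified too. For $T=1$ and the mediator $I(\tau=1)$, this includes the effects that combine one trial's outcome mechanism with the other's mediator distribution, under the usual overlap conditions. \citet[Appendix B.8]{xu} left the identification of such effects open.

For three care categories, Theorem \ref{thm:est} provides a cross-fitted estimator whose bias is a sum of products of nuisance errors. It is asymptotically normal when those errors are $o_P(n^{-1/4})$, and efficient at interior laws with finite charts. The nuisance functions are defined by conditional expectations and small linear systems, with no ill-posed integral equation.

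Finally, suppose that the recording probabilities are unknown arm-specific constants no smaller than $\pi_*$, and that the breach hazard does not depend on the chart. With $n$ participants, the minimax absolute error for $\theta$ is of order
\begin{equation}\label{eq:rate}
\min\left[1,\ \frac{1}{\sqrt n}\max\left(1,\frac{1-\pi_*}{\pi_*}\right)^{T}\right],
\end{equation}
with constants free of $n$ and $T$ (Theorem \ref{thm:minimax}). If $\pi_*\ge1/2$, longer follow-up does not worsen the rate. If $\pi_*=1/3$, the worst-case sample size grows like $4^T$. The same factor governs sensitivity to violations of the assumptions. If the number of recorded reactions has an exponential moment, the theorem also gives the rate that holds uniformly in $T$. Depending on that moment, the risk stays bounded away from zero, decreases at a slower polynomial rate, or is of order $n^{-1/2}$.

\section{Discussion}

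Dependence of unblinded care on the assigned arm is a violation of the proximal mediation model. We have shown that this dependence, combined with its absence before a breach, can identify the effect that a blinded trial would have found. The results suggest two priorities for trial conduct. Care should be recorded in enough detail to separate responses to suspected placebo from responses to suspected drug. Adverse event ascertainment should capture at least half of first reactions.

The main limitation is Assumption \ref{a:rec}(ii). It fails if more revealing reactions are more likely to be recorded, or if the act of recording changes care. Assumption \ref{a:care}(i) fails if blinded clinicians respond to unrecorded effects of the drug. With three care categories these assumptions impose no local equality restriction at interior laws satisfying \eqref{eq:R}, so they must be defended on substantive grounds. Wald intervals will also be unreliable when $G_t$ is close to rank two.

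Two theoretical questions remain open. With four or more care categories, later visits impose extra restrictions, and we do not claim that \eqref{eq:R} is necessary. The rate \eqref{eq:rate} is proved only for constant recording probabilities and hazards free of the chart. Its exponential growth uses the freedom of reporting after the first breach. When every event is erased independently with known probability, population recovery has polynomial sample complexity below one half \citep{psw}. We have not reanalyzed the participant-level data, and we make no claim that unblinding explains the difference between Meis and PROLONG.

\clearpage
\appendix

\section{Appendix A}

\subsection{Additional notation}

At visit $t$, let
\[
s_a=\Pr(A=a,\tau>t\mid H_{t-1}),\qquad m_a=\Pr(A=a,\tau=t\mid H_{t-1}).
\]
Let $b\in\mathbb R^d$ be the law of $W_t$ given $H_{t-1}$ and $\tau>t$. Let $c_a$ be its law given $H_{t-1}$, $A=a$ and $\tau=t$. We suppress the visit and the chart where no confusion can arise, writing $\pi_t(a)$ for $\pi_t(a,H_{t-1})$ and $b_t$ when the visit matters. Where $m_a=0$, Assumption \ref{a:rec}(ii) is vacuous and we set $\pi_t(a)=1$. This covers histories at which follow-up has ended.

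Lemma \ref{lem:weights} below gives $u_a=s_ab+m_ac_a$ and $v_a=\pi_t(a)m_ac_a$. Hence, where $m_0,m_1>0$, Condition \eqref{eq:R} says that $b,c_0,c_1$ are linearly independent. These are probability vectors, so an equivalent statement is that $c_0-b$ and $c_1-b$ are linearly independent.

\subsection{Mistaken guesses}\label{app:guess}

Suppose that a first breach in arm $a$ produces the guess ``drug'' with probability $g_a^+$, the guess ``placebo'' with probability $g_a^-$, and no opinion otherwise. Suppose that care then has law $c^+$, $c^-$ or $b$, respectively, and that these are linearly independent. Then
\[
c_a-b=g_a^+(c^+-b)+g_a^-(c^--b).
\]
If both arms have breaches, \eqref{eq:R} therefore holds if and only if $g_1^+g_0^-\ne g_0^+g_1^-$.

\subsection{The binary hidden mediator model as a special case}

Take $T=1$ and drop the visit index. Let $M\in\{0,1\}$ indicate unblinding, and put $\alpha_z=\Pr(M=1\mid Z=z,A,X)$. We allow $\alpha_0>0$, so unblinding may occur with no reaction at all.

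\begin{proposition}\label{prop:embed}
Suppose that $(W,L)\indep Z\mid A,M,X$ and $W\indep A\mid M=0,X$. Suppose also that $\alpha_1-\alpha_0$ is positive, and that it and $\Pr(Z=z\mid A,X)$, $z=0,1$, are bounded away from zero. Then, on an enlarged probability space, there is a variable $\tau$ satisfying Assumptions \ref{a:rec} and \ref{a:care} for which the expectation in Equation \eqref{eq:theta} equals
\begin{equation}\label{eq:cdem}
\E\{\E(Y\mid A=1,M=0,X)-\E(Y\mid A=0,M=0,X)\}.
\end{equation}
Condition \eqref{eq:R} holds if and only if $b,\tilde c_0,\tilde c_1$ are almost surely linearly independent, where $\tilde c_a$ is the law of $W$ given $(A=a,M=1,X)$.
\end{proposition}

\begin{proof}
Work given $(A,X)$. Set $\tau=1$ if $Z=1$ or $M=1$. If $Z=M=0$, use an independent coin to set $\tau=1$ with probability
\[
\frac{\alpha_0(1-\alpha_1)}{\alpha_1(1-\alpha_0)}<1,
\]
and set $\tau=\infty$ otherwise. Then $\Pr(\tau=1\mid Z=0)=\alpha_0/\alpha_1$, so $\Pr(M=1\mid\tau=1,Z)=\alpha_1$ whatever the value of $Z$. The law of $(W,L)$ given $(M,Z,\tau)$ depends only on $M$. Thus $Z\indep(W,L)\mid\tau=1$, and $\pi\ge\Pr(Z=1)$. This proves Assumption \ref{a:rec}.

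The event $\tau=\infty$ has probability $\Pr(Z=0)(\alpha_1-\alpha_0)/\alpha_1$, which is bounded away from zero. Given this event, $(W,L)$ has the same law as given $M=0$. This proves Assumption \ref{a:care} and, by Lemma \ref{lem:weights}, Equation \eqref{eq:cdem}. Finally, $c_a-b=\alpha_1(\tilde c_a-b)$, with $\alpha_1$ evaluated in arm $a$.
\end{proof}

Under the exchangeability assumptions of \citet{xu}, Expression \eqref{eq:cdem} is their controlled direct effect with unblinding eliminated. Their assumption $W\indep A\mid M,X$ forces $\tilde c_0=\tilde c_1$.

\section{Appendix B}

\subsection{Signed weights for the hidden breach time}

\begin{lemma}\label{lem:weights}
Under Assumption \ref{a:rec}, for $0\le t\le T$ and every bounded $f=f(A,H_T,Z_{>t})$,
\begin{equation}\label{eq:key}
\E(\omega_tf)=\E\{I(\tau>t)f\}.
\end{equation}
For $t\ge1$, we also have $\E(\omega_{t-1}Z_tf/\pi_t)=\E\{I(\tau=t)f\}$. If Assumption \ref{a:care}(i) holds at visit $t$, then
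\begin{equation}\label{eq:decomp}
v_a=\pi_t(a)m_ac_a,\qquad u_a-v_a/\pi_t(a)=s_ab.
\end{equation}
\end{lemma}

\begin{proof}
On $\{\tau>t\}$ we have $Z_1=\dots=Z_t=0$, so $\omega_t=1$. On $\{\tau=j\}$ with $j\le t$, the factors preceding the $j$th equal one. There, $\omega_tf$ is $1-Z_j/\pi_j$ times a bounded function of $(A,H_T,Z_{>j})$. By Assumption \ref{a:rec}(ii), $1-Z_j/\pi_j$ has mean zero given these variables and $\tau=j$. Summing over the values of $\tau$ proves Equation \eqref{eq:key}.

For the second claim, apply Equation \eqref{eq:key} at $t-1$ to the function $Z_tf/\pi_t$. On $\{\tau>t\}$ this function vanishes, and on $\{\tau=t\}$ the factor $Z_t/\pi_t$ has conditional mean one.

Now take $f=I(A=a)e(W_t)g(H_{t-1})$ for an arbitrary bounded $g$. The second claim gives $v_a/\pi_t(a)=m_ac_a$. Equation \eqref{eq:key} and Assumption \ref{a:care}(i) give $u_a-v_a/\pi_t(a)=s_ab$.
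\end{proof}

\subsection{Identification of the full law and the blinded effect}

\begin{theorem}[Identification]\label{thm:id}
Let $P$ and $P'$ be laws of $(O,\tau)$ that satisfy Assumptions \ref{a:rec} and \ref{a:care} and induce the same law of $O$. If $P$ satisfies \eqref{eq:R}, then $P'=P$. Where $v_0$ and $v_1$ are nonzero, the recording probabilities are given by Equation \eqref{eq:pi}. Under Assumption \ref{a:causal}, the blinded effect is given by Equation \eqref{eq:theta}.
\end{theorem}

\begin{proof}
We show by induction that $\pi_t'=\pi_t$ almost surely. Suppose that this holds before visit $t$, which is vacuous for $t=1$. Then $\omega'_{t-1}=\omega_{t-1}$, so the two laws have the same matrix $G_t$.

By Equation \eqref{eq:decomp} and $s_a>0$, we have $\operatorname{span}(u_a,v_a)=\operatorname{span}(b,v_a)$. Thus the column space of $G_t$ is spanned by $b,v_0,v_1$, and \eqref{eq:R} says that $b$ and the nonzero $v_a$ are linearly independent. It follows that
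\[
\operatorname{span}(u_0,v_0)\cap\operatorname{span}(u_1,v_1)=\operatorname{span}(b).
\]
Equation \eqref{eq:decomp} under $P'$ places $b'$ in this intersection. Both $b$ and $b'$ sum to one, so $b'=b$. Therefore
\[
s_ab+v_a/\pi_t(a)=u_a=s_a'b+v_a/\pi_t'(a).
\]
If $v_a\ne0$, independence of $b$ and $v_a$ gives $\pi'_t(a)=\pi_t(a)$. If $v_a=0$, then $m_a=m_a'=0$, and both probabilities equal one by convention. This completes the induction.

The weights are now the same under $P$ and $P'$. By Lemma \ref{lem:weights}, the two laws assign the same measure to $(A,H_T,Z_{>t})$ on $\{\tau=t\}$, and to $(A,H_T)$ on $\{\tau=\infty\}$. Assumption \ref{a:rec} determines the remaining coordinates $Z_j$, $j\le\tau$. Hence $P'=P$.

If both $v_a$ are nonzero, the null space of $G_t$ has dimension one. By Equation \eqref{eq:decomp}, it contains
\begin{equation}\label{eq:null}
\left(\frac1{s_0},\ -\frac1{s_0\pi_t(0)},\ -\frac1{s_1},\ \frac1{s_1\pi_t(1)}\right),
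\end{equation}
which gives Equation \eqref{eq:pi}.

Equation \eqref{eq:key} gives the expression for $1-\lambda_t$ in Equation \eqref{eq:theta}. By Assumption \ref{a:causal}(ii),
\[
\Pr(A=a,\tau=\infty\mid H_T^a)=p_a\prod_t\{1-\lambda_t(a,H^a_{t-1})\}.
\]
Positivity, consistency and then Equation \eqref{eq:key} yield
\[
\E(Y^a)=\E\left\{\frac{I(A=a)I(\tau=\infty)\,Y}{p_a\prod_t(1-\lambda_t)}\right\}
=\E\left\{\frac{I(A=a)\,\omega_TY}{p_a\prod_t(1-\lambda_t)}\right\}.
\]
The difference between the arms is Equation \eqref{eq:theta}.
\end{proof}

\subsection{The sharp identified set and failure of identification}

Fix the law of $O$. Let $\pi'=(\pi_t')$ be candidate recording functions with values in $(0,1]$, bounded away from zero. Define $\omega'_t,u'_a,v'_a$ from $\pi'$ by Equations \eqref{eq:omega} and \eqref{eq:uv}. Define signed measures on the values of $(A,H_T,Z_{>t})$ by
\[
\int f\,d\nu_t'=\E(\omega_t'f),\qquad \int f\,d\mu_t'=\E(\omega'_{t-1}Z_tf/\pi_t').
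\]
Call $\pi'$ \emph{admissible} if $\mu_1',\dots,\mu_T'$ and $\nu_T'$ are nonnegative and, at every visit,
\begin{equation}\label{eq:adm}
u_a'-v_a'/\pi_t'(a)=s_a'b',\qquad a=0,1,
\end{equation}
for a probability vector $b'$ and positive scalars $s_a'$ bounded away from zero, all functions of $H_{t-1}$.

Call a law of $(O,\tau)$ \emph{interior} if the chart takes finitely many values and every value of $(O,\tau)$ allowed by Assumption \ref{a:rec}(i) has positive probability. In particular, $0<\pi_t<1$ for an interior law.

\begin{theorem}[Sharpness and necessity]\label{thm:sharp}\leavevmode
\begin{enumerate}[(i)]
\item The laws of $(O,\tau)$ that satisfy Assumptions \ref{a:rec} and \ref{a:care} and induce the given law of $O$ are exactly those obtained from an admissible $\pi'$ as follows. Place $\mu_t'$ on $\{\tau=t\}$ and $\nu_T'$ on $\{\tau=\infty\}$, set $Z_j=0$ for $j<\tau$, and, if $\tau\le T$, draw $Z_\tau$ as Bernoulli with probability $\pi'_\tau$.
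\item If $d\le3$, an interior law satisfying Assumptions \ref{a:rec} and \ref{a:care} is identified if and only if \eqref{eq:R} holds.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) By Lemma \ref{lem:weights}, every compatible law has the stated form. Conversely, let $\pi'$ be admissible. Split $\nu_{t-1}'$ according to the value of $Z_t$. The definitions give
\[
\nu'_{t-1}(\cdot,Z_t=1)=\pi_t'\mu_t',\qquad
\nu'_{t-1}(\cdot,Z_t=0)=\nu_t'+(1-\pi_t')\mu_t'.
\]
Backward induction from $t=T$ shows that the constructed measure, restricted to $\{\tau>t\}$, has marginal $\nu_t'$ for $(A,H_T,Z_{>t})$. At $t=0$ this is the law of $O$. The construction is therefore a probability law with the right observed margin. It satisfies Assumption \ref{a:rec} by design. By Equation \eqref{eq:key}, the left side of Equation \eqref{eq:adm} is $\Pr(A=a,\tau>t,W_t=\cdot\mid H_{t-1})$ under this law. Thus Assumption \ref{a:care} holds.

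(ii) Sufficiency is Theorem \ref{thm:id}. Suppose that \eqref{eq:R} fails. Let $t$ be the last visit at which it fails, and fix a value of $H_{t-1}$ at which it does. There $c_0-b$ and $c_1-b$ are linearly dependent. Hence there are arbitrarily small $(x_0,x_1)\ne(0,0)$ with $x_0(c_0-b)=x_1(c_1-b)$. At this history define $\pi'_t(a)$ by
\[
m_a\{1-\pi_t(a)/\pi_t'(a)\}=s_ax_a/(1-x_a).
\]
Leave all other recording probabilities through visit $t$ unchanged. By Equation \eqref{eq:decomp},
\[
u_a-v_a/\pi_t'(a)=\frac{s_a}{1-x_a}\{b+x_a(c_a-b)\},
\]
so Equation \eqref{eq:adm} holds through visit $t$.

If $d=2$, then \eqref{eq:R} fails at every visit, so $t=T$. If $d=3$, proceed through the visits $j>t$ in order. At each history, $G_j'$ is a small perturbation of a $3\times4$ matrix of rank three. It therefore has a null vector close to the vector \eqref{eq:null}. Defining $\pi_j'$ by Equation \eqref{eq:pi} gives Equation \eqref{eq:adm}, with $\pi_j'$ close to $\pi_j$.

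There are finitely many cells, and all have positive probability. For small $(x_0,x_1)$, continuity shows that $\pi'$ takes values in $(0,1)$ and that $\mu_1',\dots,\mu_T',\nu_T'$ are positive. Thus $\pi'$ is admissible. At the chosen history, $m_a'=m_a\pi_t(a)/\pi_t'(a)$ differs from $m_a$ whenever $x_a\ne0$. The law is therefore not identified.
\end{proof}

Every law in part (i) can be equipped with potential outcomes satisfying Assumption \ref{a:causal}. From visit $\tau$ onward, continue the chart independently using the transition laws of the participants who have had no breach. Generate the other arm's chart from its corresponding transition laws, independently given $X$. The sharp identified set for $\theta$ is thus the set of values of Equation \eqref{eq:theta} over admissible $\pi'$.

\begin{corollary}\label{cor:bounds}
Let $T=1$, let $X$ be constant, and suppose that reactions are recorded in both arms. Let $Q_a^z$ be the law of $(W,L)$ given $(A=a,Z=z)$, and put $B_a=Q_a^0+\xi_a(Q_a^0-Q_a^1)$. The sharp identified set for $\theta$ is the set of values of $\int Y\,dB_1-\int Y\,dB_0$ over all $\xi_0,\xi_1\ge0$ for which $B_0$ and $B_1$ are nonnegative and have the same $W$-marginal.
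\end{corollary}

\begin{proof}
In arm $a$, the measure $\nu_1'$ is proportional to $Q_a^0-r_aQ_a^1$, where
\[
r_a=\frac{1-\pi'(a)}{\pi'(a)}\cdot\frac{\Pr(Z=1\mid A=a)}{\Pr(Z=0\mid A=a)}.
\]
Positive total mass means $0\le r_a<1$. Normalizing gives $B_a$ with $\xi_a=r_a/(1-r_a)$. The measure $\mu_1'$ is always nonnegative, so Theorem \ref{thm:sharp}(i) gives the result.
\end{proof}

For the observed law in the counterexample of \citet[Appendix B.5]{xu}, $\Pr(W=1\mid Z=z)$ equals $3/8$ and $5/8$ for $z=0$ and $1$, and $Y=AW$. The corollary gives $[0,3/8]$, which contains their two values $1/4$ and $1/8$.

\subsection{Identification with constant recording probabilities}

\begin{proposition}\label{prop:const}
Consider the model in which Assumptions \ref{a:rec} and \ref{a:care}(ii) hold, Assumption \ref{a:care}(i) holds at the first visit, and $\pi_t(a,H_{t-1})=\pi(a)$ for all $t$. The law of $(O,\tau)$ is identified in this model if, at the first visit, either
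\begin{enumerate}[(i)]
\item $G_1$ has rank three with positive probability, or
\item $m_0,m_1>0$ and $c_0=c_1\ne b$ almost surely, and the odds ratio $m_1s_0/(m_0s_1)$ is not almost surely constant in $X$.
\end{enumerate}
\end{proposition}

\begin{proof}
By Lemma \ref{lem:weights}, it suffices to identify $\pi(0)$ and $\pi(1)$. In case (i), Equation \eqref{eq:pi} does so. In case (ii), let $\pi'$ be another compatible pair and put $y_a=1-\pi(a)/\pi'(a)$. Then $u_a-v_a/\pi'(a)=s_ab+y_am_ac_0$, and these two vectors must be proportional. Since $b$ and $c_0$ are linearly independent, $y_0m_0/s_0=y_1m_1/s_1$ almost surely. The odds ratio is not constant, so $y_0=y_1=0$.
\end{proof}

Case (ii) allows binary care that responds to a breach in the same way in both arms.

\section{Appendix C}

\subsection{Estimation and inference for the blinded effect}

Fix $T$ and take $d=3$. A finer care variable can be grouped into three categories, with the remaining detail placed in $L_t$. We strengthen \eqref{eq:R} as follows.

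\begin{assumption}\label{a:strong}
At every visit, $|\det(b,v_0,v_1)|$ is bounded away from zero.
\end{assumption}

Put $\Omega_t=\sigma\prod_{j\le t}q_j$, so that $\Omega_0=\sigma$ and $\theta=\E(\Omega_TY)$. Note that $\Omega_{t-1}$ is $\omega_{t-1}$ times a function of $(A,H_{t-1})$. Since $1-\lambda_t=s_a/(s_a+m_a)$ in arm $a$, Equation \eqref{eq:decomp} gives
\begin{equation}\label{eq:qbridge}
\E[\Omega_{t-1}\{q_te(W_t)-b_t\}\mid A,H_{t-1}]=0.
\end{equation}

We next define outcome bridge functions $h_t=h_t(A,H_{t-1})\in\mathbb R^3$, writing $h_t(W_t)=e(W_t)^\top h_t$. The backward recursion is modeled on that of \citet{bang}. Set
\begin{equation}\label{eq:V}
V_T=Y,\qquad V_{t-1}=q_t\{V_t-h_t(W_t)\}+b_t^\top h_t,
\end{equation}
where $h_t$ solves
\begin{align}
&\E[\omega_{t-1}\{V_t-h_t(W_t)\}\mid A,Z_t,H_{t-1}]=0,\label{eq:h1}\\
&\E(\Omega_{t-1}h_t\mid H_{t-1})\ \text{ is a multiple of }\mathbf 1=(1,1,1)^\top.\label{eq:h2}
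\end{align}
Equation \eqref{eq:h2} links the two arms and accounts for the estimation of $b_t$. Define
\[
\phi=\sigma q_1\{V_1-h_1(W_1)\}+b_1^\top\{h_1(1,X)-h_1(0,X)\}.
\]
Let $\widehat q_t(A,Z_t,H_{t-1})$, $\widehat b_t(H_{t-1})$ and $\widehat h_t(A,H_{t-1})$ be bounded functions with $\mathbf 1^\top\widehat b_t=1$. Define $\widehat V_t$ and $\widehat\phi$ by substitution. The estimator $\widehat\theta$ is the sample mean of $\widehat\phi$, with the nuisance functions cross-fitted over a fixed number of equal folds \citep{dml}.

\begin{theorem}[Estimation]\label{thm:est}
Suppose that Assumptions \ref{a:rec}--\ref{a:strong} hold.
\begin{enumerate}[(i)]
\item Equations \eqref{eq:h1} and \eqref{eq:h2} have a unique solution, which is bounded. For fixed nuisance estimates, with $\Delta$ denoting estimate minus truth,
\begin{equation}\label{eq:rem}
\E(\widehat\phi)-\theta=\sum_{t=1}^T\E\Bigl(\Omega_{t-1}\bigl[\Delta q_t\{\Delta V_t-\Delta h_t(W_t)\}+\Delta b_t^\top\Delta h_t\bigr]\Bigr).
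\end{equation}
\item If the nuisance estimates are uniformly bounded and have $L^2$ errors $o_P(n^{-1/4})$, then $\sqrt n(\widehat\theta-\theta)$ converges in law to $N\{0,\operatorname{Var}(\phi)\}$. The sample variance of $\widehat\phi$ is consistent for $\operatorname{Var}(\phi)$.
\item At an interior law, $\phi-\theta$ is the efficient influence function.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Suppose that $V_t$ is bounded, as it is for $t=T$. Fix $H_{t-1}$ and write $h^a=h_t(a,H_{t-1})$. Equation \eqref{eq:h1} prescribes bounded values for $u_a^\top h^a$ and $v_a^\top h^a$. By Equation \eqref{eq:decomp}, it equivalently prescribes bounded values for $b^\top h^a$ and $v_a^\top h^a$. Equation \eqref{eq:h2} says that $r_1h^1-r_0h^0$ is a multiple of $\mathbf 1$, where
\[
r_a=\frac{s_a+m_a}{p_a\prod_{j<t}\{1-\lambda_j(a,H_{j-1})\}}
\]
is bounded above and away from zero. Equivalently, the two vectors $r_a\{h^a-(b^\top h^a)\mathbf 1\}$ coincide. Their common value is orthogonal to $b$ and has prescribed bounded inner products with $v_0$ and $v_1$. By Assumption \ref{a:strong}, it exists, is unique and is bounded. So are $h^0$ and $h^1$, and hence $V_{t-1}$ is bounded. Backward induction proves the first claim.

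Randomization gives $\E(\widehat\phi)=\E(\sigma\widehat V_0)$. Telescoping gives
\[
\sigma\widehat V_0-\Omega_TY=\sum_{t=1}^T\Omega_{t-1}(\widehat V_{t-1}-q_t\widehat V_t),
\]
and Equation \eqref{eq:V} gives
\[
\widehat V_{t-1}-q_t\widehat V_t=\Delta q_t\{\widehat V_t-\widehat h_t(W_t)\}+\Delta b_t^\top\widehat h_t-\{q_te(W_t)-b_t\}^\top\widehat h_t.
\]
After multiplication by $\Omega_{t-1}$, the last term has mean zero by Equation \eqref{eq:qbridge}. Equation \eqref{eq:h1} gives $\E[\Omega_{t-1}\Delta q_t\{V_t-h_t(W_t)\}]=0$. Equation \eqref{eq:h2} and $\mathbf 1^\top\Delta b_t=0$ give $\E(\Omega_{t-1}\Delta b_t^\top h_t)=0$. Subtracting these two zero terms proves Equation \eqref{eq:rem}. In particular, $\E(\phi)=\theta$.

(ii) The functions $V_t$ and $\phi$ are polynomials in bounded quantities. Hence $\|\Delta V_t\|_2$ and $\|\widehat\phi-\phi\|_2$ are $o_P(n^{-1/4})$. By the Cauchy--Schwarz inequality, the right side of Equation \eqref{eq:rem} is $o_P(n^{-1/2})$. Given the training data for a fold, Chebyshev's inequality shows that the centered average of $\widehat\phi-\phi$ over that fold is $o_P(n^{-1/2})$. Thus $\widehat\theta$ is the sample mean of $\phi$ plus $o_P(n^{-1/2})$, and the central limit theorem applies. Boundedness and $L^2$ convergence of $\widehat\phi$ give consistency of the sample variance.

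(iii) Perturb the observed law slightly, preserving the randomization. Proceed forward through the visits as in the proof of Theorem \ref{thm:sharp}(ii). Each $G_t$ still has rank three, so Equation \eqref{eq:pi} yields an admissible $\pi'$. The model thus contains all such perturbations. Its tangent space consists of the mean-zero functions whose conditional mean given $(A,X)$ depends only on $X$. By Equation \eqref{eq:h1} at $t=1$, $\phi-\theta$ lies in this space.

The nuisance functions depend smoothly on the observed law. Along a smooth path $P_\epsilon$ through $P$, apply Equation \eqref{eq:rem} under $P_\epsilon$, using the nuisance functions of $P$ as the estimates. This gives $\E_{P_\epsilon}(\phi)-\theta(P_\epsilon)=O(\epsilon^2)$. Hence $\phi-\theta$ is a gradient lying in the tangent space.
\end{proof}

At histories where follow-up has ended, one sets $q_t=\widehat q_t=1$ and $h_t=\widehat h_t=0$. These histories contribute nothing to Equation \eqref{eq:rem}, and Assumption \ref{a:strong} is not needed there. For the difference between two independent trials, the estimated variances are summed.

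\subsection{Minimax risk and the threshold at one half}

Fix $p_0,p_1$, a lower bound $\pi_*\in(0,1]$, and a constant $0<\kappa\le p_0p_1\pi_*^2/768$. Put $\gamma=(1-\pi_*)/\pi_*$ and $N=\sum_tZ_t$. Let $\mathcal P_T$ be the class of laws with $T$ visits, constant $X$ and $d=3$ that satisfy Assumptions \ref{a:rec}--\ref{a:causal} and the following conditions:
\begin{enumerate}[(a)]
\item $\pi_t(a,H_{t-1})=\pi(a)\in[\pi_*,1]$, and $\lambda_t$ does not depend on the chart;
\item $\Pr(\tau=\infty\mid A=a)\ge\kappa$ for both arms;
\item $|\det(b,v_0,v_1)|\ge\kappa$ at the first visit.
\end{enumerate}
For $\rho>1$, let $\mathcal P_{T,\rho}$ be the subclass with $\E(\rho^N)\le\rho+1$. Define
\[
\mathcal R(n,\epsilon,\mathcal P)=\inf_{\widehat\theta}\ \sup_{P\in\mathcal P}\ \sup_Q\ \E_{Q^n}|\widehat\theta-\theta(P)|,
\]
where $Q$ ranges over laws of $O$ within total variation distance $\epsilon$ of the law induced by $P$. Positive $\epsilon$ allows the data of a fraction $\epsilon$ of participants to violate the assumptions arbitrarily. The notation $\asymp$ denotes equality up to positive constant factors depending only on $p_0,\pi_*,\kappa$ and, in part (ii), $\rho$.

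\begin{theorem}[Minimax risk]\label{thm:minimax}
Let $n\ge2$.
\begin{enumerate}[(i)]
\item For all $T\ge1$ and $\epsilon\in[0,1]$,
\[
\mathcal R(n,\epsilon,\mathcal P_T)\asymp\min\bigl\{1,\ \max(1,\gamma)^T(n^{-1/2}+\epsilon)\bigr\}.
\]
\item If $\pi_*<1/2$, so that $\gamma>1$, then
\[
\sup_{T\ge1}\mathcal R(n,0,\mathcal P_{T,\rho})\asymp
\begin{cases}
1,&1<\rho<\gamma,\\
n^{-(1-\log\gamma/\log\rho)},&\gamma<\rho<\gamma^2,\\
n^{-1/2},&\rho\ge\gamma^2.
\end{cases}
\]
\end{enumerate}
The lower bounds hold even if the recording probabilities are known.
\end{theorem}

\begin{proof}
\emph{Upper bounds.} The estimator zero has risk at most one. For the other bounds we use the following fact about ratios. Suppose that $U/D$ lies in a bounded interval $J$ and that $|D|\ge\kappa'>0$. Then the projection of $\widehat U/\widehat D$ onto $J$, defined arbitrarily if $\widehat D=0$, has error at most $C(|\widehat U-U|+|\widehat D-D|)$. If $|\widehat D-D|\le\kappa'/2$, this follows by subtraction. Otherwise the error is at most the length of $J$.

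Let $x_a=1-1/\pi(a)\in[-\gamma,0]$. At the first visit, Equation \eqref{eq:decomp} gives
\[
\frac1{\pi(1)}=\frac{\det(u_0,v_0,u_1)}{\det(u_0,v_0,v_1)},\qquad
|\det(u_0,v_0,v_1)|=s_0|\det(b,v_0,v_1)|\ge p_0\kappa^2,
\]
and symmetrically for $\pi(0)$. The entries of $G_1$ are cell probabilities of $(A,Z_1,W_1)$ or sums of them. Substituting frequencies from the first half of the sample gives $\widehat x_a\in[-\gamma,0]$ with
\begin{equation}\label{eq:xhat}
\E|\widehat x_a-x_a|\le C(n^{-1/2}+\epsilon).
\end{equation}

For $f\in\{1,Y\}$, put $S_a(f)=\E\{I(A=a,\tau=\infty)f\}$. Because the hazards do not depend on the chart, $\E(Y^a)=S_a(Y)/S_a(1)$, and $S_a(1)\ge p_a\kappa$. Let $\widehat S_a(f)$ be the average of $I(A=a,N\le K)\widehat x_a^Nf$ over the second half of the sample, with $0^0=1$. Estimate $\E(Y^a)$ by the projection of $\widehat S_a(Y)/\widehat S_a(1)$ onto $[0,1]$. It suffices to bound $\E|\widehat S_a(f)-S_a(f)|$.

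On $\{A=a,\tau=t\}$, the conditional mean of $x^{Z_t}$ given $(H_T,Z_{>t})$ is $1-\pi(a)+\pi(a)x=\pi(a)(x-x_a)$. For every $x\in[-\gamma,0]$, therefore,
\begin{equation}\label{eq:bias}
\E\{I(A=a)x^Nf\}-S_a(f)=\pi(a)(x-x_a)\,\E\{I(A=a,\tau\le T)x^{N-Z_\tau}f\}.
\end{equation}

For part (i), take $K=T$ and put $\Gamma=\max(1,\gamma)$. Each summand of $\widehat S_a(f)$ is bounded in absolute value by $\Gamma^T$. Given the first half of the sample, sampling error contributes at most $C\Gamma^Tn^{-1/2}$. Replacing $P$ by $Q$ contributes at most $2\Gamma^T\epsilon$, and Equation \eqref{eq:bias} contributes at most $\Gamma^T|\widehat x_a-x_a|$. Equation \eqref{eq:xhat} completes the bound.

For part (ii) with $\rho>\gamma$, take $K=\lfloor\log n/\log\rho\rfloor$ and put $\zeta=\log\gamma/\log\rho$. The right side of Equation \eqref{eq:bias} is at most $(\rho+1)|x-x_a|$ in absolute value. The truncation bias is at most
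\[
\E\{\gamma^NI(N>K)\}\le(\rho+1)(\gamma/\rho)^{K+1}\le(\rho+1)n^{\zeta-1}.
\]
The second moment of a summand is at most
\[
\E\{\gamma^{2N}I(N\le K)\}\le(\rho+1)\max\{1,(\gamma^2/\rho)^K\}\le(\rho+1)\max(1,n^{2\zeta-1}).
\]
The total error is thus at most $C\max(n^{-1/2},n^{\zeta-1})$, as claimed.

\emph{Lower bounds.} We use two-point arguments. Suppose that two laws in the class have blinded effects differing by $\Delta$. If their observed laws have $\chi^2$ divergence at most $C/n$, the minimax risk is at least $e^{-C}\Delta/8$ \citep[Theorem 2.2]{tsybakov}. If their observed laws are within total variation distance $\epsilon$, the same $Q$ is allowed under both, and the risk is at least $\Delta/2$.

In every construction, $\pi(0)=\pi(1)=\pi_*$ and $\tau\indep A$. Given $(A,\tau)$, the care decisions are independent. They have law $b=(1/3,1/3,1/3)$, except that $W_\tau$ has law $c_A$, where
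\[
c_0=(1/2,1/4,1/4),\qquad c_1=(1/4,1/2,1/4).
\]
The $L_t$ are constant for $t<T$, and $L_T=Y$ is binary. We always take $\Pr(\tau=\infty)=1/4$ and $\Pr(\tau=1)\ge1/4$. Participants with $\tau=1$ record no later reactions. Since $|\det(b,c_0,c_1)|=1/48$, conditions (a)--(c) hold. Potential outcomes are supplied as described after Theorem \ref{thm:sharp}. Under the reference law, $Y$ is an independent fair coin, so $\theta=0$.

First let $\Pr(\tau=1)=3/4$. Under the alternative, set $\Pr(Y=1\mid A=1,\tau=\infty)=1/2+4\delta$, with $0<\delta\le1/16$. Then $\theta=4\delta$, the $\chi^2$ divergence is at most $64\delta^2$, and the total variation distance is at most $\delta$. The choice $\delta=\max(n^{-1/2},\epsilon)/16$ proves part (i) when $\gamma\le1$ or $T=1$. Since $N\le1$, it also proves the last case of part (ii).

Now let $\gamma>1$ and $T=K+1\ge2$. Choose $0<\delta\le\delta_*=(1-2\pi_*)/16$ and $0<\beta\le1/4$. Define
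\[
\delta_0=\delta,\quad \ell_0=\frac14,\qquad
\delta_k=\frac{\delta}{\pi_*}\Bigl(-\frac1\gamma\Bigr)^k,\quad \ell_k=4|\delta_k|+\beta I(k=K)\quad(1\le k\le K).
\]
A participant has type $k$ with probability $\ell_k$. Type $0$ has $\tau=\infty$. Type $k\ge1$ has $\tau=T-k+1$ and records a reaction at every later visit. Because $\pi_*(\gamma-1)=1-2\pi_*$, we have $\sum_{k\ge1}4|\delta_k|\le1/4$. The remaining probability is therefore at least $1/4$, and we assign it to $\tau=1$.

Under the alternative, participants of type $k$ in arm 1 have
\[
\Pr(Y=1\mid A=1,\text{type }k,W_1,\dots,W_T)=\frac12+\frac{\delta_k}{\ell_k}\cdot\frac{b(W_\tau)}{c_1(W_\tau)},
\]
where the last ratio is read as one for $k=0$. These probabilities lie in $[1/6,5/6]$, and $\theta=4\delta$. Within arm 1, the joint probability of type $k$, any given care sequence and $Y=1$ increases by $3^{-T}\delta_k$.

Let $z^{(j)}$ be the record consisting of $T-j$ zeros followed by $j$ ones. Type $0$ produces $z^{(0)}$. Type $k\ge1$ produces $z^{(k)}$ with probability $\pi_*$, and $z^{(k-1)}$ otherwise. Apart from the factor $3^{-T}$, the changes at $z^{(0)}$ and at $z^{(j)}$ for $1\le j<K$ are
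\[
\delta_0+(1-\pi_*)\delta_1=0,\qquad \pi_*\delta_j+(1-\pi_*)\delta_{j+1}=0.
\]
The observed laws thus differ only on the $2\cdot3^T$ cells with $A=1$ and record $z^{(K)}$. Each changes by $p_13^{-T}\delta\gamma^{-K}$ in absolute value, and each has reference probability at least $(3/8)p_1\pi_*\beta3^{-T}$. Consequently,
\begin{equation}\label{eq:dist}
\chi^2\le\frac{6\delta^2\gamma^{-2K}}{\pi_*\beta},\qquad \mathrm{TV}\le\delta\gamma^{-K}.
\end{equation}

For part (i), take $\beta=1/4$ and $\delta=\delta_*\min\{1,\gamma^K\max(n^{-1/2},\epsilon)\}$. By Equation \eqref{eq:dist}, either $\chi^2\le C/n$ or $\mathrm{TV}\le\epsilon$. The risk is at least a constant times $\delta$, which is the claimed order.

For part (ii) with $\rho\ne\gamma$, take
\[
K=\lceil\log n/\log\rho\rceil,\qquad \beta=\rho^{-K}/4,\qquad \delta=\eta\min\{1,(\gamma/\rho)^K\},
\]
for a constant $\eta\le\delta_*$. Then
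\[
\E(\rho^N)\le\rho+\frac14+\frac{4\delta}{\pi_*}\sum_{k=1}^K(\rho/\gamma)^k.
\]
The last term is at most $\eta$ times a constant free of $K$. Both laws therefore belong to $\mathcal P_{T,\rho}$ when $\eta$ is small enough. Since $\delta\le\eta(\gamma/\rho)^K$, Equation \eqref{eq:dist} gives $\chi^2\le C\rho^{-K}\le C/n$. Finally, $\delta$ is constant if $\rho<\gamma$, and is of order $n^{-(1-\log\gamma/\log\rho)}$ if $\rho>\gamma$. This proves the remaining cases.
\end{proof}

\end{document}
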